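# A Short Proof of Hyper-Exponential Stability for Accelerated Saddle Point Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper gives a short, self-contained proof of the main theorem of Lin, Wang, Li and Yu on accelerated saddle point dynamics for distributed resource allocation. The assumptions are theirs: a twice differentiable, strongly convex and smooth cost, a constraint matrix of full row rank, and a connected undirected graph. After a change of time, the algorithm is a loop formed by one integrator and a cascade of four stable stages. A single Lyapunov function, the norm of the integrator error plus a weighted sum of the norms of the four right-hand sides, then handles the whole system. Global hyper-exponential stability follows whenever the gain $a_1$ and the time-scale parameter $\epsilon$ satisfy $a_1^2(1+\epsilon)\le c$, where $c>0$ depends only on the problem and the network. A dispatch example shows that a restriction of this form is necessary in general.

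**Index Terms—** Distributed resource allocation, hyper-exponential stability, low-gain integral control, saddle point dynamics.

## I. Introduction

### A. Motivation and Related Works

In distributed resource allocation, agents minimize the sum of their private costs under a constraint that couples them all. Saddle point dynamics can solve this problem over a network when consensus protocols distribute the multiplier and estimate the constraint violation [2]. Lin, Wang, Li and Yu [1] added an inertial dual update and a gain that grows with time. Their main result [1, Theorem 2] states that, under Assumptions 1–3 below, the error decays like $e^{-d_2t^2}$ when the parameters $a_1$ and $\epsilon$ are sufficiently small.

The proof in [1], which is the only one we know of, uses singular perturbation in $\epsilon$. Most of its work concerns the reduced system. In the spirit of Qu and Li [3], that system is given a $3\times3$ block quadratic Lyapunov function, whose three free parameters are tuned through nested Schur complements. A second Lyapunov function treats the boundary layer, and the two are then combined.

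The proof below draws on three existing ideas.

- Rescaling time rescales a continuous-time convergence rate; see, e.g., [4, Section 7].
- A stable plant with a strongly monotone steady-state map remains stable under low-gain integral feedback. This is due to Desoer and Lin [5] and was extended by Simpson-Porco [6]. Related global results for contracting systems are given in [7], [8].
- The norm of a vector field can serve as a Lyapunov function. This is Krasovskii's method. In particular, Lemma 1 below is a form of the residual estimate of Davydov *et al.* [9, Theorem 2(ii)].

None of these results is invoked. A derivation from the general contraction theorems would add, on top of their proofs, a contraction metric for the whole plant, a study of its steady-state map, and control of the constants as $\epsilon\to0$. The direct argument is shorter. From stability theory it uses only the Lyapunov equation for a constant Hurwitz matrix.

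### B. Contributions

1) We prove [1, Theorem 2] by differentiating four equations once (Lemma 1), solving the same equations by substitution (Lemma 2), and adding the results. No reduced system, boundary-layer system or Schur complement is needed. The Lyapunov function has a single weight.

2) Under the same assumptions, the proof gives more than the original statement. It covers every $\epsilon>0$ for which $a_1^2(1+\epsilon)\le c$. In this range the bound is global, is uniform in $\epsilon$, and has an explicit exponent.

## II. Preliminaries

### A. Notations and Definitions

The Euclidean norm is $\|\cdot\|$, and $(u,w)$ is the column vector obtained by stacking $u$ and $w$. For a graph on $N$ agents with Laplacian $L_N$, put $L=L_N\otimes I_m$ and $J=1_N\otimes I_m$. If the graph is undirected and connected, then $L=L^T\succeq0$, $\ker L=\operatorname{ran}J$ and $\operatorname{ran}L=\ker J^T$.

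*Definition 1 [1]:* An equilibrium $X^*$ is hyper-exponentially stable if there are $d_1,d_2>0$ such that the solutions satisfy
$$\|X(t)-X^*\|\le d_1\|X(0)-X^*\|e^{-d_2t^2},\qquad t\ge0 .$$

We use Lyapunov's theorem [10, Theorem 4.6] in the following form. If all eigenvalues of a real matrix $E$ have positive real part, then there is an inner product with $\langle w,Ew\rangle>0$ for all $w\ne0$.

### B. Problem Formulation

Agent $i$ has a decision $x_i\in\mathbb R^{n_i}$, a cost $f_i$ and a matrix $B_i\in\mathbb R^{m\times n_i}$. With $x=(x_1,\dots,x_N)$ and $B=[B_1,\dots,B_N]$, the problem is
$$\min\ f(x)=\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad Bx=b. \tag{1}$$
Let $\tilde B=\operatorname{diag}\{B_1,\dots,B_N\}$, so that $J^T\tilde B=B$.

### C. Assumptions

*Assumption 1:* $B$ has full row rank.

*Assumption 2:* The agents communicate over a connected undirected graph.

*Assumption 3:* $f$ is twice differentiable, with $\mu I\preceq\nabla^2f(x)\preceq lI$ for all $x$, where $0<\mu\le l$.

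These are equivalent to the assumptions of [1]. They imply that (1) has a unique solution $x^*$ and a unique multiplier $\eta$ with $\nabla f(x^*)+B^T\eta=0$. Define
$$\sigma=\lambda_{\min}(BB^T)/l>0 .$$

## III. Algorithm and Main Results

For $a_1,\epsilon>0$, the algorithm of [1, (14)–(15)] reads
$$
\begin{aligned}
\dot x&=-t\nabla f(x)-ta_1\tilde B^T\lambda\\
\dot\lambda_0&=-t(\lambda_0+y)\\
\dot y&=-ta_1Nz_s\\
\epsilon\dot\lambda&=-t(L+A_0)\lambda+tA_0J\lambda_0\\
\epsilon\dot z&=-t(I+L)z-tLv+t(\tilde Bx-Jb/N)\\
\epsilon\dot v&=tLz .
\end{aligned}\tag{2}
$$
Here $\lambda_0,y\in\mathbb R^m$, and each of $\lambda,z,v$ has one block in $\mathbb R^m$ per agent. Agent $s$ is fixed arbitrarily. The matrix $A_0=\operatorname{diag}\{a_{10},\dots,a_{N0}\}\otimes I_m$ has $a_{i0}=1$ if agent $i$ receives $\lambda_0$ from agent $s$, and $a_{i0}=0$ otherwise. As in [1], at least one $a_{i0}$ equals $1$.

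Put $H=L+A_0$, and note that $HJ=A_0J$. Also $H\succ0$, since $w^THw=0$ forces all blocks of $w$ to be equal and one of them to vanish.

Write $X=(x,\lambda_0,y,\lambda,z,v)$. The quantity $J^Tv$ is conserved and does not affect the right-hand side of (2). As in [1, (42)], stability is understood with this quantity fixed. The relevant equilibrium $X^*$ consists of $x^*$ and
$$
\begin{gathered}
\lambda_0^*=-y^*=\eta/a_1,\qquad \lambda^*=J\lambda_0^*,\qquad z^*=0,\\
Lv^*=\tilde Bx^*-Jb/N,\qquad J^Tv^*=J^Tv(0).
\end{gathered}\tag{3}
$$
There is exactly one such $v^*$, because $J^T(\tilde Bx^*-Jb/N)=Bx^*-b=0$.

The main result, Theorem 1 in Section IV-C, is that $X^*$ is globally hyper-exponentially stable when $a_1^2(1+\epsilon)$ is small enough.

## IV. Stability Analysis

Assumptions 1–3 hold throughout this section. A *constant* is a positive number that depends only on $\mu$, $l$, the $B_i$ and the network. In particular, it does not depend on $a_1$, $\epsilon$ or the state.

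System (2) has the form $\dot X=tF(X)$, where $F$ is differentiable and globally Lipschitz. In the time $\tau=t^2/2$ it becomes $X'=F(X)$, where a prime denotes $d/d\tau$. Solutions are therefore unique and exist for all $t\ge0$.

Set $k=a_1^2$ and number the errors in the order in which they drive one another:
$$
\begin{gathered}
\xi_0=-a_1(y-y^*),\qquad \xi_1=a_1(\lambda_0-\lambda_0^*),\qquad \xi_2=a_1(\lambda-\lambda^*),\\
\xi_3=x-x^*,\qquad \xi_4=(z,\,v-v^*).
\end{gathered}
$$
By (2) and (3), $\xi=(\xi_0,\dots,\xi_4)$ satisfies
$$\xi_0'=kNz_s \tag{4}$$
and
$$
\begin{aligned}
\xi_1'&=r_1\triangleq-\xi_1+\xi_0\\
\epsilon\xi_2'&=r_2\triangleq-H\xi_2+HJ\xi_1\\
\xi_3'&=r_3\triangleq-\big(\nabla f(x^*+\xi_3)-\nabla f(x^*)\big)-\tilde B^T\xi_2\\
\epsilon\xi_4'&=r_4\triangleq-E\xi_4+(\tilde B\xi_3,\,0),
\end{aligned}\tag{5}
$$
where
$$E=\begin{bmatrix}I+L&L\\-L&0\end{bmatrix}.$$
Thus the integrator (4) feeds the cascade (5), whose last stage feeds the integrator. We call $r_1,\dots,r_4$ the *residuals*.

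Both $\xi_4$ and $r_4$ lie in the $E$-invariant space $W=\mathbb R^{mN}\times\operatorname{ran}L$. In an eigenbasis of $L$, the restriction of $E$ to $W$ splits into blocks
$$[\,1\,]\qquad\text{and}\qquad\begin{bmatrix}1+\nu&\nu\\-\nu&0\end{bmatrix},\quad\nu>0 .$$
Each block has positive trace and determinant, so its eigenvalues have positive real part. By Lyapunov's theorem, $W$ has an inner product with $\langle w,Ew\rangle>0$ for $w\neq0$.

From now on, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote this inner product and its norm on $W$, and the Euclidean ones on the other blocks. Put
$$R=|r_1|+|r_2|+|r_3|+|r_4| .$$
Along a solution, $|\xi_0|$ and the $|r_j|$ are locally Lipschitz in $\tau$. They are therefore all differentiable at almost every $\tau>0$, and we work at such times. If one of these nonnegative functions vanishes at such a time, so does its derivative.

### A. Stability Analysis of the Cascade

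*Lemma 1 (Decay of the residuals):* There are constants $\alpha,\beta$ such that
$$|r_j|'\le-\alpha|\xi_j'|+\beta|\xi_{j-1}'|,\qquad j=1,\dots,4. \tag{6}$$

*Proof:* Differentiating the definitions in (5) gives
$$r_j'=-M_j\xi_j'+G_j\xi_{j-1}', \tag{7}$$
where $M_1,\dots,M_4$ are $I$, $H$, $\nabla^2f(x)$, $E$, and the $G_j$ are fixed linear maps. Choose constants $\alpha,\beta$ with $\langle w,M_jw\rangle\ge\alpha|w|^2$ and $|G_jw|\le\beta|w|$ for all $j$, $x$ and $w$.

If $r_j\ne0$, then $r_j/|r_j|=\xi_j'/|\xi_j'|$. Taking the inner product of (7) with this unit vector gives (6). If $r_j=0$, then $\xi_j'=0$ and $|r_j|'=0$, so (6) holds again. ■

### B. Stability Analysis of the Integrator

*Lemma 2 (Decay of the integrator error):* There is a constant $K$ such that
$$K^{-1}\|\xi\|\le|\xi_0|+R\le K\|\xi\|, \tag{8}$$
$$|\xi_0'|\le kK(|\xi_0|+R), \tag{9}$$
$$|\xi_0|'\le-k\sigma|\xi_0|+kKR. \tag{10}$$

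*Proof:* Write $O(R)$ for a vector whose norm is at most a constant times $R$. As in [3], let $C=\int_0^1\nabla^2f(x^*+u\xi_3)\,du$. Then $\mu I\preceq C\preceq lI$, and $r_3=-C\xi_3-\tilde B^T\xi_2$ by the fundamental theorem of calculus. Solving the first three lines of (5) in turn gives
$$\xi_1=\xi_0+O(R),\qquad \xi_2=J\xi_0+O(R),\qquad \xi_3=-C^{-1}B^T\xi_0+O(R). \tag{11}$$
Since $E$ is invertible on $W$, the fourth line gives $\xi_4=E^{-1}(\tilde B\xi_3,0)+O(R)$. This proves the left inequality in (8). The right one holds because each $r_j$ is a Lipschitz function of $\xi$ that vanishes at $0$.

The second component of $r_4$ is $Lz$, so $Lz=O(R)$. Since $\ker L=\operatorname{ran}J$, it follows that $z_i=z_s+O(R)$ for every $i$. Multiplying the first component of $r_4$ by $J^T$ gives $\sum_iz_i=B\xi_3+O(R)$. Hence $Nz_s=B\xi_3+O(R)$, and (4) and (11) yield
$$\xi_0'=k\big(-BC^{-1}B^T\xi_0+O(R)\big). \tag{12}$$
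This proves (9). Since $BC^{-1}B^T\succeq BB^T/l\succeq\sigma I$, the inner product of (12) with $\xi_0/|\xi_0|$ gives (10) when $\xi_0\ne0$. When $\xi_0=0$, the left side of (10) is zero and the inequality is immediate. ■

### C. Stability of the Whole System

*Theorem 1 (Hyper-exponential stability of the algorithm):* Under Assumptions 1–3, there are constants $c,d$ with the following property. If $a_1,\epsilon>0$ and
$$a_1^2(1+\epsilon)\le c, \tag{13}$$
then every solution of (2) satisfies
$$\|X(t)-X^*\|\le\frac{d}{a_1}\,\|X(0)-X^*\|\,e^{-\sigma a_1^2t^2/4},\qquad t\ge0, \tag{14}$$
where $X^*$ is given by (3).

*Proof:* Define
$$\theta=\min\Big\{1,\frac{\alpha}{2\beta},\frac{\sigma}{2\beta K}\Big\},\qquad c=\min\Big\{1,\frac{\alpha\theta^4}{2(K+\sigma)}\Big\},$$
and take the Lyapunov function
$$V=|\xi_0|+\theta|r_1|+\theta^2|r_2|+\theta^3|r_3|+\theta^4|r_4| .$$
It satisfies $\theta^4(|\xi_0|+R)\le V\le|\xi_0|+R$.

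Sum (6) with the weights $\theta^j$, and then use (9) and $|\xi_j'|\ge|r_j|/(1+\epsilon)$:
$$
\begin{aligned}
\sum_{j=1}^4\theta^j|r_j|'&\le\theta\beta|\xi_0'|-(\alpha-\theta\beta)\sum_{j=1}^4\theta^j|\xi_j'|\\
&\le\frac{k\sigma}{2}(|\xi_0|+R)-\frac{\alpha\theta^4}{2(1+\epsilon)}R .
\end{aligned}
$$
Adding (10) gives
$$V'\le-\frac{k\sigma}{2}(|\xi_0|+R)+\Big[k(K+\sigma)-\frac{\alpha\theta^4}{2(1+\epsilon)}\Big]R .$$
By (13) the bracket is nonpositive, so $V'\le-(k\sigma/2)V$ almost everywhere. Since $V$ is locally Lipschitz in $\tau$, we get $V(\tau)\le V(0)e^{-k\sigma\tau/2}$. By (8),
$$\|\xi(\tau)\|\le K^2\theta^{-4}\|\xi(0)\|e^{-k\sigma\tau/2}.$$
Finally, $a_1\le1$ implies $a_1\|X-X^*\|\le\|\xi\|\le\|X-X^*\|$. Substituting $\tau=t^2/2$ gives (14) with $d=K^2\theta^{-4}$. ■

*Remark 1:* Theorem 1 contains [1, Theorem 2]. Fix any $\epsilon^*>0$. Then (13) holds for all $0<\epsilon<\epsilon^*$ and all $0<a_1\le\sqrt{c/(1+\epsilon^*)}$ simultaneously. Definition 1 is met for all initial states with $d_1=d/a_1$ and $d_2=\sigma a_1^2/4$, neither of which depends on $\epsilon$. No initial feasibility is required.

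## V. Application to the Smart Grid

In the economic dispatch problem of [1, Section V], each $x_i$ is a scalar power output, $B=1_N^T$, and $f_i$ is quadratic with leading coefficient $\zeta_i>0$. On a connected undirected network, Theorem 1 applies with $\sigma=N/(2\max_i\zeta_i)$.

This problem also shows why (13) is needed. Take $\zeta_i=1/2$ and $a_{i0}=1$ for all $i$. The states in which all agents have equal errors and $v=v^*$ form an invariant subspace of (4)–(5), on which the Laplacian terms vanish. On this subspace the system is linear, with characteristic equation
$$p(p+1)^2(\epsilon p+1)^2+a_1^2N=0 .$$
The coefficients of $1,p,p^2,p^3$ are
$$q_0=a_1^2N,\qquad q_1=1,\qquad q_2=2(1+\epsilon),\qquad q_3=(1+\epsilon)^2+2\epsilon .$$
If all roots have negative real part, so do their reciprocals. The Routh–Hurwitz criterion for the reversed polynomial then requires $q_1q_2>q_0q_3$. Convergence from every initial state therefore forces
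$$a_1^2(1+\epsilon)<2/N .$$
In this example, condition (13) is thus necessary up to the value of $c$.

## VI. Conclusions

Under Assumptions 1–3, the accelerated saddle point dynamics of [1] are globally hyper-exponentially stable whenever $a_1^2(1+\epsilon)$ is sufficiently small. The proof treats the algorithm as a low-gain integrator in a loop with four stable stages and measures each stage by the norm of its own right-hand side. The primal update, the inertial term and the two consensus protocols then all obey the same inequality (6), and one weighted sum completes the argument.

## References

[1] W.-T. Lin, Y.-W. Wang, C. Li, and X. Yu, "Distributed resource allocation via accelerated saddle point dynamics," *IEEE/CAA J. Autom. Sinica*, vol. 8, no. 9, pp. 1588–1599, 2021.

[2] L. Bai, M. Ye, C. Sun, and G. Hu, "Distributed economic dispatch control via saddle point dynamics and consensus algorithms," *IEEE Trans. Control Syst. Technol.*, vol. 27, no. 2, 2019.

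[3] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, no. 1, 2019; arXiv:1803.01825.

[4] A. Wibisono and A. C. Wilson, "On accelerated methods in optimization," arXiv:1509.03616, 2015.

[5] C. A. Desoer and C.-A. Lin, "Tracking and disturbance rejection of MIMO nonlinear systems with PI controller," *IEEE Trans. Autom. Control*, vol. 30, no. 9, 1985.

[6] J. W. Simpson-Porco, "Analysis and synthesis of low-gain integral controllers for nonlinear systems," *IEEE Trans. Autom. Control*, vol. 66, no. 9, 2021; arXiv:2003.01348.

[7] L. Cothren, F. Bullo, and E. Dall'Anese, "Online feedback optimization and singular perturbation via contraction theory," arXiv:2310.07966, 2023.

[8] A. Gokhale, A. V. Proskurnikov, Y. Kawano, and F. Bullo, "A nonlinear separation principle via contraction theory: Applications to neural networks, control, and learning," arXiv:2604.15238, 2026.

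[9] A. Davydov, V. Centorrino, A. Gokhale, G. Russo, and F. Bullo, "Time-varying convex optimization: A contraction and equilibrium tracking approach," arXiv:2305.15595, 2023.

[10] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
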